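# Exact ergodicity criteria for time-changed Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov process can be accelerated by running through its trajectories at a state-dependent speed. Bertazzi and Vasdekis gave sufficient conditions for the geometric and uniform ergodicity of the resulting process, assuming that it is aperiodic. We give necessary and sufficient conditions, in terms of the base process and the speed only. In particular, the extra speed required for uniform ergodicity drops from a factor $V$, the Lyapunov function, to $(\log V)^{1+\varepsilon}$, for general base processes, and the underlying integral test is sharp. We also settle their conjecture that aperiodicity is inherited from the base process. It fails for a real-analytic, uniformly ergodic diffusion. It holds for all reversible processes and jump processes, and for the Zig-Zag, bouncy particle, randomised Hamiltonian and underdamped Langevin samplers. As an application, we find the exact growth of a position-dependent speed that makes underdamped Langevin dynamics uniformly ergodic under quadratic confinement.

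## 1. Introduction

Many Markov chain Monte Carlo (MCMC) algorithms are built on continuous-time processes that move slowly in the tails of the target and between its modes. One remedy is to keep the trajectories of a well-understood *base process* $Y$ and to traverse them at a state-dependent *speed* $s$. If $Y$ targets the measure proportional to $s\mu$, the resulting process $X$ targets $\mu$.

Bertazzi and Vasdekis (2025), cited below as [BV], developed a general theory of this construction. Their main convergence result, [BV, Theorem 4.4], starts from a drift condition $\widetilde{\mathcal L}V\le -WV+\gamma 1_C$ for $Y$. It gives geometric ergodicity of $X$ when $sW$ is bounded below outside $C$, and uniform ergodicity when $V$ is also bounded. For unbounded $V$, they obtain uniform ergodicity of piecewise deterministic Markov processes (PDMPs) when $sW\ge\beta V$ [BV, Theorem 4.5]. Both results assume that $X$ itself is aperiodic. The authors conjecture that this follows from aperiodicity of $Y$ and regularity conditions.

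In this paper we characterise ergodicity, geometric ergodicity and uniform ergodicity of $X$. We show that the conjecture is false in general, and that its conclusion holds for each family of samplers worked out in [BV, Section 3].

### Related work

For a single aperiodic process, the links between drift conditions, return times and exponential convergence are due to Down, Meyn and Tweedie (1995). Our Green kernel criteria adapt that circle of ideas to time changes. The criterion for uniform ergodicity says that $1/s$ is a special function in the sense of Neveu (1972). Wang (2021) obtained explicit Green function criteria for time-changed stable processes on the line.

Growth conditions for coming down from infinity appear in Menshikov and Petritis (2014) for countable chains, and in Cattiaux and Guillin (2017) for diffusions. Lyapunov methods for converse statements were developed by Mao and Wang (2019) and Brešar and Mijatović (2024). When $s$ is a power of a polynomially decaying target, the threshold for uniform ergodicity is known for the overdamped Langevin diffusion (Fort and Roberts, 2005; Mijatović and Xie, 2026) and for random walk Metropolis (Zhou, 2025).

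The principle that non-singular transition kernels force convergence goes back to Duflo and Revuz (1969). For PDMPs, non-singularity is usually obtained by varying the jump times, as in Bakhtin and Hurth (2012), Benaïm, Hurth and Strickler (2018), and Bierkens, Roberts and Zitt (2019). We use the same device. Vasdekis and Roberts (2023) proved aperiodicity of the time-changed Zig-Zag process under regularity conditions. Our argument for reversible processes uses an elementary maximal inequality of the type in Stein (1970). It is related to the equivalence between absolute continuity of a symmetric semigroup and of its resolvent (Fukushima, Oshima and Takeda, 2011, Section 4.2).

### Contributions and organisation of the paper

- Section 2 sets up the framework. Theorem 2.3 characterises ergodicity of $X$.
- Section 3 disproves the conjecture (Proposition 3.1) and removes the aperiodicity assumption for the standard samplers (Theorem 3.2).
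- Section 4 contains the main result, Theorem 4.2, which characterises geometric and uniform ergodicity. Theorem 4.4 turns it into a sharp integral test, and Section 4.3 gives exact thresholds for Langevin diffusions.
- Section 5 discusses the scope of the results. The appendices contain the longer proofs.

## 2. Framework

### 2.1. The clock of a time change

Let $\mu$ be a probability measure on a Polish space $E$. Let $Y$ be a non-explosive, càdlàg, time-homogeneous strong Markov process on $E$, with Borel transition kernels and a filtration satisfying the usual conditions. Stopping times may use independent auxiliary randomness, and $\mathcal E$ denotes an independent $\mathrm{Exp}(1)$ variable. The following assumptions are in force throughout.

**Assumption 2.1.** The speed $s:E\to(0,\infty)$ is Borel, $\mu(s)<\infty$, and $s\ge\underline s$ for a constant $\underline s>0$.

**Assumption 2.2.** Let $\tilde\mu=s\mu/\mu(s)$. For every initial state and every bounded Borel $f$, we have $T^{-1}\int_0^Tf(Y_t)\,dt\to\tilde\mu(f)$ almost surely.

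These are the standing assumptions of [BV], without continuity of $s$ and with bounded test functions only. Define
$$w=1/s,\qquad A_t=\int_0^t w(Y_u)\,du,\qquad r=A^{-1},\qquad X_t=Y_{r(t)}.$$
We call $A$ the *clock*, and write $P_t$ for the semigroup of $X$. As in [BV, Theorem 2.3], a change of variables gives, for every $x$ and bounded Borel $f$,
$$\frac1T\int_0^Tf(X_t)\,dt\to\mu(f)\qquad \mathbb P_x\text{-a.s.}\tag{1}$$
Taking expectations in (1) for $f$ and for $P_uf$ shows that $\mu$ is invariant for $X$. The words *null*, *singular* and *absolutely continuous* refer to $\mu$ when applied to sets and measures on $E$.

### 2.2. Convergence in total variation

Let $\|\cdot\|$ be the total variation distance, normalised to be at most one. We call $X$ *ergodic* if $\|P_t(x,\cdot)-\mu\|\to0$ for every $x$. It is *geometrically ergodic* if
$$\|P_t(x,\cdot)-\mu\|\le M(x)e^{-\lambda t}\tag{2}$$
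for some $\lambda>0$ and some finite function $M$. It is *uniformly ergodic* if $M$ can be taken constant.

**Theorem 2.3 (Ergodicity).** *The process $X$ is ergodic if and only if, for all $x$ in some set of positive $\mu$-measure, the law of $(Y_{\mathcal E},A_{\mathcal E})$ under $\mathbb P_x$ is not singular with respect to $\mu\otimes\mathrm{Leb}$.*

*Proof.* See Appendix A. ∎

**Remark 2.4 (Aperiodicity).** Aperiodicity in the sense of Down, Meyn and Tweedie (1995) asks for a set $S$ of positive measure with two properties. It is *small*, meaning $P_T(x,\cdot)\ge\epsilon\nu$ on $S$ for one time $T$ and one probability $\nu$. Also, $P_t(x,S)>0$ on $S$ for all large $t$.

Here this is equivalent to ergodicity. Indeed, $\mu\ge\epsilon\mu(S)\nu$, so aperiodicity implies ergodicity by Lemma A.1. Conversely, if $X$ is ergodic, then $P_1$ is irreducible and has a small set $S$ of positive measure. On this set, $P_{T+t}(x,S)\ge\epsilon\nu P_t(S)\to\epsilon\mu(S)$.

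The definition printed in [BV] has a petite set in place of a small set. Uniform rotation of a circle satisfies that definition and does not converge. We therefore read their assumption and their conjecture in the sense above, which is the one their proof uses.

## 3. Examples

### 3.1. A time change that destroys aperiodicity

**Proposition 3.1.** *On $E=(\mathbb R/2\pi\mathbb Z)^2$, let $Y=(\theta,\eta)$ solve*
$$d\theta_t=(2+\sin\eta_t)\,dt,\qquad d\eta_t=dB_t.$$
*Let $s=1/(2+\sin\eta)$ and $\mu\propto(2+\sin\eta)\,d\theta\,d\eta$. Then Assumptions 2.1 and 2.2 hold, and $Y$ is uniformly ergodic with smooth transition densities. However, $X$ is not ergodic.*

*Proof.* The uniform law $\tilde\mu$ is invariant for $Y$. Iterated brackets of $\partial_\eta$ with the drift give $\cos\eta\,\partial_\theta$ and $-\sin\eta\,\partial_\theta$. By Hörmander's theorem, $Y$ has jointly smooth transition densities.

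In time $4$, a controlled path can realise any increment of $\theta$ in $(4,12)$, together with any final value of $\eta$. By the support theorem, $\mathbb P_x(Y_4\in O)>0$ for every non-empty open set $O$. Continuity and compactness make this bound uniform in $x$. Choose non-empty open sets $O,O'$ such that the time-one density is bounded below on $O\times O'$. This gives Doeblin's condition at time $5$, and hence uniform ergodicity and Assumption 2.2.

On the other hand, $\theta_t=\theta_0+A_t$. The first coordinate of $X_t$ is therefore $\theta_0+t$, so $P_t(x,\cdot)$ is always singular. ∎

Thus no amount of smoothness rescues the conjecture. Neither does reversibility up to an involution, which holds here for $(\theta,\eta)\mapsto(-\theta,\eta)$. The same obstruction occurs for the PDMP on the circle whose velocity $v$ switches between $1$ and $2$ at unit rate, with $s=1/v$.

### 3.2. Samplers whose time changes are aperiodic

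For kinetic samplers we write $Y_t=(q_t,v_t)$, with position $q_t\in\mathbb R^d$ and $dq_t=v_t\,dt$. The position marginal of $\tilde\mu$ has density proportional to $e^{-\tilde U}$. The samplers are those of [BV, Section 3]:

- The *Zig-Zag process* (ZZP) has $v\in\{\pm1\}^d$ and flips $v_i$ at rate $(v_i\partial_i\tilde U(q))_++\tilde\gamma_i(q)$.
- The *bouncy particle sampler* (BPS) moves in straight lines and reflects $v$ at rate $\langle v,\nabla\tilde U(q)\rangle_+$.
- *Randomised Hamiltonian Monte Carlo* (RHMC) follows $dv_t=-\nabla\tilde U(q_t)\,dt$.
- The *underdamped Langevin diffusion* solves $dv_t=-(\nabla\tilde U(q_t)+v_t)\,dt+\sqrt2\,dB_t$.

BPS and RHMC also redraw the velocity at a constant positive rate. We only need the law of the new velocity not to be concentrated on an affine hyperplane.

**Theorem 3.2 (Automatic aperiodicity).** *The process $X$ is ergodic, with no further condition on $s$, if*

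1. *$Y$ is reversible with respect to $\tilde\mu$, or*
2. *$Y$ is a pure jump process.*

*If $s=s(q)$ is in $C^1(\mathbb R^d)$, then $X$ is also ergodic when*

3. *$Y$ is a ZZP whose $d$ rates are continuous and all positive at some state,*
4. *$Y$ is a BPS with $\tilde U\in C^1$, or RHMC with $\tilde U\in C^2$, or*
5. *$Y$ is an underdamped Langevin diffusion with $\tilde U\in C^2$.*

*Proof.* See Appendix B. ∎

Case 1 includes the overdamped Langevin diffusion. Case 3 needs no refreshment when $\tilde U\in C^1$ tends to infinity. Indeed, for small $\epsilon>0$, the function $\tilde U(q)-\epsilon\sum_iq_i$ has a local minimum. At that point all rates are positive for $v=(1,\dots,1)$.

## 4. Geometric and uniform convergence of time-changed processes

### 4.1. Necessary and sufficient conditions

A Borel set $C$ is *petite* if there are probability measures $\alpha$ on $(0,\infty)$ and $\nu$ on $E$, and a constant $\eta>0$, such that
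$$\int\mathbb P_x(Y_t\in\cdot)\,\alpha(dt)\ge\eta\,\nu\qquad(x\in C).\tag{3}$$
This notion always refers to $Y$. Let $\mathcal C_+$ be the class of petite sets of positive measure. The resolvent of $Y$ is irreducible by Assumption 2.2, so it has a small set of positive measure (Meyn and Tweedie, 2009, Theorem 5.2.2). Hence $\mathcal C_+$ is non-empty. By passing to a subset, any finitely many finite Borel functions are bounded on some member of $\mathcal C_+$.

For $\mu(B)>0$, kill $Y$ at unit rate while it is in $B$. The killing time and the Green kernel are
$$\zeta_B=\inf\Big\{t:\int_0^t1_B(Y_u)\,du>\mathcal E\Big\},\qquad G_Bf(x)=\mathbb E_x\int_0^{\zeta_B}f(Y_t)\,dt.$$
Almost surely, $\zeta_B<\infty$ and $Y_{\zeta_B}\in B$. The kernel $G_B$ depends on the base process alone. Put $K_Bf=G_B(f/s)$.

We write $\widetilde{\mathcal L}F\le g$ when $F(Y_t)-\int_0^tg(Y_u)\,du$ is a well-defined càdlàg local supermartingale under every $\mathbb P_x$.

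**Definition 4.1.** A *drift triple* $(V,W,C)$ consists of Borel functions $V:E\to[1,\infty)$ and $W:E\to[0,\infty)$ and a petite set $C$ such that, for some $\gamma\ge0$,
$$\widetilde{\mathcal L}V\le-WV+\gamma1_C.$$
For $k\ge0$, set
$$L_k=\{2^k\le V<2^{k+1}\},\qquad a_k=\sup_{L_k\setminus C}\frac1{sW},$$
with $\sup\emptyset=0$ and $1/0=\infty$.

**Theorem 4.2 (Main theorem).** *Suppose that the condition of Theorem 2.3 holds. It is necessary for both kinds of convergence below, and automatic in the cases of Theorem 3.2.*

*(I) The following are equivalent.*

- *(a) $X$ is geometrically ergodic.*
- *(b) For some $B\in\mathcal C_+$ and $\kappa>0$, the function $\sum_{n\ge0}\kappa^nK_B^n1$ is finite on $E$ and bounded on $B$.*
- *(c) Some drift triple satisfies $\sup_ka_k<\infty$.*

*Under (c), the function $M$ in (2) can be taken proportional to $V$.*

*(II) The following are equivalent.*

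- *(a) $X$ is uniformly ergodic.*
- *(b) $G_B(1/s)$ is bounded for some $B\in\mathcal C_+$.*
- *(c) Some drift triple satisfies $\sum_ka_k<\infty$.*

*In that case $G_B(1/s)$ is bounded for every $B$ with $\mu(B)>0$.*

*Proof.* See Appendix C. ∎

**Remark 4.3.** The implications (c)⇒(a) contain both convergence theorems of [BV]. Their Theorem 4.4 assumes that $(a_k)$ is bounded, and for uniform ergodicity that it is also finitely supported. Their Theorem 4.5 assumes that $Y$ is a PDMP and $a_k=O(2^{-k})$. We do not need their minorisation along paths confined to a bounded set, nor their hypothesis that $V$ lies in the domain of the generator of $X$.

Conditions (b) also give a comparison principle. For a fixed base process, geometric or uniform ergodicity passes from a speed $s$ to every speed $s'\ge cs$, $c>0$, whose time change is ergodic. The new target is proportional to $\tilde\mu/s'$.

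### 4.2. A sharp integral test

**Theorem 4.4.** *Let $X$ be ergodic, let $(V,W,C)$ be a drift triple, and let $\varphi:[1,\infty)\to(0,\infty)$ be non-decreasing. Put*
$$I(\varphi)=\int_1^\infty\frac{d\ell}{\ell\,\varphi(\ell)}.$$

1. *If $sW\ge\varphi(V)$ outside $C$ and $I(\varphi)<\infty$, then $X$ is uniformly ergodic.*
2. *Suppose that $V$ is unbounded on $E$ and bounded on $C$. Suppose that, for some $c\ge1$, the process $V(Y_t)$ never jumps down by a factor larger than $c$, and*
$$\widetilde{\mathcal L}(1/V)\le cW/V+c1_C.\tag{4}$$
*If $sW\le\varphi(V)$ outside $C$ and $I(\varphi)=\infty$, then $X$ is not uniformly ergodic.*

*Proof.* See Appendix C.4. ∎

The condition $s\ge\beta V/W$ of [BV, Theorem 4.5] can therefore be replaced, for any base process, by
$$s\ge\beta\,(1+\log V)^{1+\varepsilon}/W\quad\text{outside }C.$$
The same gain applies to their Theorem 4.13 on jump processes. Part 2 shows that $\varepsilon=0$ is not enough.

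### 4.3. Application to Langevin diffusions

Let $\psi:[0,\infty)\to[1,\infty)$ be non-decreasing, and write $f\asymp g$ if $f/g$ lies between two positive constants. Both thresholds below are given by
$$\int_1^\infty\frac{d\rho}{\rho\,\psi(\rho)}<\infty.\tag{5}$$

**Example 4.5 (Overdamped Langevin diffusion with heavy tails).** Let $\widetilde{\mathcal L}=\Delta-\nabla\tilde U\cdot\nabla$, where $\tilde U$ is smooth and $d<a\le\langle q,\nabla\tilde U(q)\rangle\le b$ for large $|q|$. Compact sets are petite and Assumption 2.2 holds (Roberts and Tweedie, 1996). Take $V=(1+|q|^2)^{1/2}$ and $W=V^{-2}$. As $|q|\to\infty$,
$$\widetilde{\mathcal L}V^p=p\big(p+d-2-\langle q,\nabla\tilde U\rangle+o(1)\big)WV^p.$$
The case $p=1$ gives a drift triple, and $p=-1$ gives (4).

Hence, if $s\asymp(1+|q|^2)\psi(|q|)$, then $X$ is geometrically ergodic, and it is uniformly ergodic exactly when (5) holds. The critical and supercritical tempered speeds of Mijatović and Xie (2026) correspond to $\psi=1$ and to $\psi$ of power growth. Condition (5) locates the transition between them.

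The underdamped case is more delicate. A speed depending only on the position stays bounded on states with small position and large velocity. For the usual Lyapunov function, $a_k$ then does not even tend to zero. The Green kernel criterion still applies.

**Proposition 4.6 (Underdamped Langevin diffusion).** *Let $\tilde U$ be smooth with bounded Hessian, and suppose $\langle q,\nabla\tilde U(q)\rangle\ge c_0|q|^2-c_1$ with $c_0>0$. Let $Y$ be the underdamped Langevin diffusion, and let $s\in C^1(\mathbb R^d)$ satisfy $s(q)\asymp\psi(|q|)$. Then $X$ is geometrically ergodic. It is uniformly ergodic, over all initial positions and velocities, if and only if (5) holds.*

*Proof.* See Appendix D. ∎

For instance, suppose the target potential $U$ satisfies these hypotheses, and let $s(q)=\log^p(e+|q|^2)$ with $p\ge0$. Then $\tilde U=U-\log s$ satisfies them too, and $X$ is uniformly ergodic exactly when $p>1$.

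## 5. Discussion

Convergence of a time-changed process splits into two questions. Whether it converges depends on the randomness left in the clock once the endpoint of the base path is known. Whether it converges geometrically or uniformly depends on how the Green kernel of the base process acts on $1/s$.

The results are qualitative, and they measure time on the clock of $X$ rather than by simulation cost. For kinetic samplers, Theorem 3.2 requires a $C^1$ speed depending on the position. We do not know whether measurability suffices, as it does for reversible processes.

## References

- Y. Bakhtin and T. Hurth (2012). Invariant densities for dynamical systems with random switching. *Nonlinearity* 25.
- M. Benaïm, T. Hurth and E. Strickler (2018). A user-friendly condition for exponential ergodicity in randomly switched environments. *Electron. Commun. Probab.* 23.
- [BV] A. Bertazzi and G. Vasdekis (2025). Sampling with time-changed Markov processes. arXiv:2501.15155.
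- J. Bierkens, G. O. Roberts and P.-A. Zitt (2019). Ergodicity of the zigzag process. *Ann. Appl. Probab.* 29.
- M. Brešar and A. Mijatović (2024). Subexponential lower bounds for $f$-ergodic Markov processes. arXiv:2403.14826.
- P. Cattiaux and A. Guillin (2017). Hitting times, functional inequalities, Lyapunov conditions and uniform ergodicity. *J. Funct. Anal.* 272.
- D. Down, S. P. Meyn and R. L. Tweedie (1995). Exponential and uniform ergodicity of Markov processes. *Ann. Probab.* 23.
- M. Duflo and D. Revuz (1969). Propriétés asymptotiques des probabilités de transition des processus de Markov récurrents. *Ann. Inst. H. Poincaré B* 5.
- G. Fort and G. O. Roberts (2005). Subgeometric ergodicity of strong Markov processes. *Ann. Appl. Probab.* 15.
- M. Fukushima, Y. Oshima and M. Takeda (2011). *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter.
- M. Hairer, J. C. Mattingly and M. Scheutzow (2011). Asymptotic coupling and a general form of Harris' theorem with applications to stochastic delay equations. *Probab. Theory Related Fields* 149.
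- Y.-H. Mao and T. Wang (2019). Lyapunov-type conditions for non-strong ergodicity of Markov processes. arXiv:1912.09108.
- J. C. Mattingly, A. M. Stuart and D. J. Higham (2002). Ergodicity for SDEs and approximations: locally Lipschitz vector fields and degenerate noise. *Stochastic Process. Appl.* 101.
- M. Menshikov and D. Petritis (2014). Explosion, implosion, and moments of passage times for continuous-time Markov chains: a semimartingale approach. *Stochastic Process. Appl.* 124.
- S. P. Meyn and R. L. Tweedie (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.
- A. Mijatović and H. Xie (2026). Tempered Langevin diffusions with polynomial-tailed targets: explosions, moment thresholds and ergodicity. arXiv:2610.30024.
- J. Neveu (1972). Potentiel markovien récurrent des chaînes de Harris. *Ann. Inst. Fourier* 22.
- P. Protter (2005). *Stochastic Integration and Differential Equations*, 2nd ed. Springer.
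- G. O. Roberts and J. S. Rosenthal (2004). General state space Markov chains and MCMC algorithms. *Probab. Surv.* 1.
- G. O. Roberts and R. L. Tweedie (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* 2.
- E. M. Stein (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press.
- G. Vasdekis and G. O. Roberts (2023). Speed up Zig-Zag. *Ann. Appl. Probab.* 33.
- T. Wang (2021). Exponential and strong ergodicity for one-dimensional symmetric stable jump diffusions. arXiv:2104.07947.
- Q. Zhou (2025). Uniform ergodicity and spectral gap of importance-tempered MCMC with heavy-tailed targets. arXiv:2506.19186.

## Appendix A. Proof of Theorem 2.3

Call $x$ *regular* if $P_t(x,\cdot)$ is non-singular for some $t$. Since $\mu$ is invariant, $P_u$ preserves absolute continuity. Non-singularity therefore persists at all later times.

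**Lemma A.1.** *If all points of a set $S$ with $\mu(S)>0$ are regular, then $X$ is ergodic.*

*Proof.* **Step 1: every $x$ is regular.** By (1), $P_t(x,S)>0$ for some $t$. If $x$ were not regular, a single null set $N$ would carry $P_{t+n}(x,\cdot)$ for all $n\in\mathbb N$. Some $y\in S$ would then satisfy $P_n(y,N)=1$ for all $n$, a contradiction.

**Step 2: $P_m$ is $\mu$-irreducible for every integer $m\ge1$.** Otherwise there is a set $D$ of positive measure such that
$$F=\{y:P_{nm}(y,D)=0\text{ for all }n\ge1\}$$
is non-empty. This set is absorbing for $P_m$, so Step 1 gives $\mu(F)>0$. Invariance of $\mu$ gives $\mu(F)<1$ and $P_m1_F=1_F$ almost everywhere.

By right-continuity of the paths, $P_t$ is strongly continuous on $L^2(\mu)$. The map $t\mapsto P_t1_F$ is thus continuous and $m$-periodic. It is not constant, since its time averages tend to $\mu(F)$. So it has a non-zero Fourier coefficient
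$$h=\int_0^me^{-i\theta t}P_t1_F\,dt,\qquad\theta\in\tfrac{2\pi}m\mathbb Z\setminus\{0\}.$$
This bounded function satisfies $P_th=e^{i\theta t}h$. Expanding the square gives
$$\mathbb E_\mu|h(X_t)-e^{i\theta t}h(X_0)|^2=0\qquad\text{for all }t.$$
Hence $P_t|h|=|h|$, so $|h|$ is a non-zero constant by (1). The law of $h$ under $\mu$ is rotation invariant, and therefore has no atoms. For almost every $y$ and all $n$, the measure $P_n(y,\cdot)$ is then carried by the null set $\{h=e^{i\theta n}h(y)\}$. This contradicts Step 1.

**Step 3: convergence.** By Step 2, $P_1$ is irreducible and aperiodic. Such a chain converges in total variation to its invariant probability from all points of a set $H$ of full measure (Roberts and Rosenthal, 2004, Theorem 4). The distance to $\mu$ is non-increasing in time. So, for any $x$, the Markov property and (1) give
$$\limsup_{t\to\infty}\|P_t(x,\cdot)-\mu\|\le\inf_uP_u(x,H^c)=0.\qquad∎$$

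**Lemma A.2.** *Let $\sigma$ be a finite stopping time of $Y$. Suppose that the law of $(Y_\sigma,A_\sigma)$ under $\mathbb P_x$ is not singular with respect to $m\otimes\mathrm{Leb}$, for some $\sigma$-finite measure $m$. Then $x$ is regular.*

*Proof.* The law dominates a non-zero measure $g(y,a)\,m(dy)\,da$. By the strong Markov property,
$$P_T(x,\cdot)\ge\int\pi_{y,T}\,m(dy),\qquad\text{where }\pi_{y,T}=\int_0^Tg(y,a)P_{T-a}(y,\cdot)\,da.$$
Suppose $x$ is not regular, so that one null set carries every $P_n(x,\cdot)$. Then there is $y$ with $0<\int g(y,a)\,da<\infty$ such that every $\pi_{y,n}$ is singular. Since $\pi_{y,n}\ge\pi_{y,T}P_{n-T}$ for $T\le n$, every $\pi_{y,T}$ is singular.

Let $N$ be a null set carrying the singular part of $\int_0^\infty e^{-u}P_u(y,\cdot)\,du$. Each $\pi_{y,T}$ has a density with respect to this measure and is singular, so it is carried by $N$. Consequently
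$$0=\int_0^\infty\pi_{y,T}(N^c)\,dT=\int_0^\infty g(y,a)\,da\int_0^\infty P_u(y,N^c)\,du,$$
which contradicts (1). ∎

*Proof of Theorem 2.3.* Sufficiency follows from the two lemmas with $\sigma=\mathcal E$. For necessity, a change of variables gives, for $f\ge0$,
$$\mathbb E_xf(Y_{\mathcal E},A_{\mathcal E})=\int_0^\infty\mathbb E_x\big[s(X_a)e^{-r(a)}f(X_a,a)\big]\,da.$$
The law of $(Y_{\mathcal E},A_{\mathcal E})$ is therefore equivalent to $P_a(x,dy)\,da$. If it is singular with respect to $\mu\otimes\mathrm{Leb}$, then $P_a(x,\cdot)$ is singular for almost every $a$, and $X$ is not ergodic. ∎

## Appendix B. Proof of Theorem 3.2

By Lemma A.1, it suffices to show that an arbitrary $x$ is regular. We use the following consequence of Fubini's theorem. The hypothesis of Lemma A.2 holds if, on an event of positive probability, $A_\sigma$ has a conditional Lebesgue density given some variable that determines $Y_\sigma$. One takes for $m$ the law of $Y_\sigma$.

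### B.1. Reversible processes

Reversing the path shows that $(Y_0,Y_t,A_t)$ and $(Y_t,Y_0,A_t)$ have the same law under $\mathbb P_{\tilde\mu}$. For $f,g\in C_b(E)$ and $\lambda>0$,
$$\int_0^\infty e^{-\lambda t}\mu(gP_tf)\,dt=\mu(s)\int_0^\infty\mathbb E_{\tilde\mu}\big[(wg)(Y_0)\,e^{-\lambda A_t}\,(wf)(Y_t)\big]\,dt.$$
The right side is symmetric in $f$ and $g$, so $P_t$ is self-adjoint on $L^2(\mu)$. By the spectral theorem, its generator satisfies $\|\mathcal LP_t\|_{2\to2}\le1/t$.

For $f\in C_b(E)$, put $f^*=\sup_{1\le t<2}|P_tf|$. By right-continuity, the supremum may be taken over rational times. Thus, almost everywhere,
$$f^*\le|P_1f|+\int_1^2|\mathcal LP_uf|\,du,$$
and $\|f^*\|_2\le2\|f\|_2$.

Let $\beta(y,dt)$ be any probability kernel from $E$ to $[1,2)$, and consider the measure
$$\int m(dy)\int\beta(y,dt)\,P_t(y,\cdot).\tag{6}$$
For $m=\mu$, it defines an $L^2(\mu)$-bounded functional on $C_b(E)$, so it is absolutely continuous. The same then holds for every $m\ll\mu$.

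By (1), the law of $X_{\mathcal E}$ under $\mathbb P_x$ is not singular. Let $N$ be a null set carrying its singular part. Choose an integer $n$ for which the event $\{X_{\mathcal E}\notin N,\ n-\mathcal E\in[1,2)\}$ has positive probability. Apply the Markov property at $\mathcal E$ on this event. It shows that $P_n(x,\cdot)$ dominates a non-zero measure of the form (6) with $m\ll\mu$. Hence $x$ is regular.

### B.2. Jump processes

With positive probability, $Y$ has not moved by time $\mathcal E$. On this event $(Y_{\mathcal E},A_{\mathcal E})=(x,w(x)\mathcal E)$. Lemma A.2 applies with $m=\delta_x$.

### B.3. The Zig-Zag process

Let $D$ be the non-empty open set where all rates are positive. By Assumption 2.2, every coordinate eventually flips, and the process spends infinite time in $D$. So there is a trajectory from $x$ on some interval $[0,T]$ with three properties:

- its flips occur at times $0<t_1<\dots<t_n<T$, each at a positive rate;
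- every coordinate flips at least once;
- it ends in $D$.

Fix the sequence of flipped coordinates and regard $(t_1,\dots,t_n,T)$ as parameters. For the process run until $\mathcal E$, these parameters have a positive density near the chosen point. The final velocity is constant, $q_T$ is affine in the parameters, and $A_T$ is $C^1$.

It suffices to find a direction along which $q_T$ is constant and $A_T$ has non-zero derivative. We can then condition on the line in that direction containing the parameters, and apply Lemma A.2.

If the $j$-th flip changes $v_i$ from $\epsilon$ to $-\epsilon$, then
$$\partial_{t_j}q_T=2\epsilon e_i,\qquad\partial_{t_j}A_T=2\epsilon\int_{t_j}^T\partial_iw(q_u)\,du.$$
Also $\partial_Tq_T=v_T$ and $\partial_TA_T=w(q_T)$. Let $\tau_i$ be the last flip time of coordinate $i$, and put $p_i=\int_{\tau_i}^T\partial_iw(q_u)\,du$.

If all $p_i$ vanish, increase $T$ at rate $2$ and every $\tau_i$ at rate $1$. Then $q_T$ is fixed, while $A_T$ has derivative $2w(q_T)>0$.

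If some $p_i\ne0$, extend the trajectory by a flip of coordinate $i$ at time $T$ and a further straight segment. The new flip has positive rate because the old trajectory ends in $D$. Move $\tau_i$ and the new flip time together at rate $1$. The final position is fixed, while the final clock has derivative $\pm2p_i\ne0$.

### B.4. BPS and RHMC

Let $\sigma$ be the $(d+2)$-th refreshment time. Condition on the path up to the first refreshment, where the position is $q$. Condition also on the velocities $v^0,\dots,v^d$ drawn at the first $d+1$ refreshments. With positive probability these are affinely independent.

Restrict to the event that no bounce occurs between the first refreshment and $\sigma$. The bounce rate is locally bounded, so on this event the $d+1$ flight durations have a positive density on $(0,\infty)^{d+1}$ near zero. The pair $(q_\sigma,A_\sigma)$ is a $C^1$ function of these durations. At zero, its Jacobian has columns $(v^j,w(q))$, and is therefore invertible.

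Hence the law of $(q_\sigma,A_\sigma)$ has a non-zero component with a Lebesgue density. The velocity $v_\sigma$ is an independent draw. Lemma A.2 applies, with $m$ the product of Lebesgue measure and the velocity law.

### B.5. The underdamped Langevin diffusion

The drift is continuous and the process does not explode. By Girsanov's theorem, its law on each bounded time interval is equivalent to that of
$$dq_t=v_t\,dt,\qquad dv_t=\sqrt2\,dB_t.$$
The hypothesis of Lemma A.2 with $\sigma=\mathcal E$ is unaffected by this change of measure, so we work with the latter process.

If $w$ is constant, then $(Y_{\mathcal E},A_{\mathcal E})$ has a Lebesgue density, since $Y_t$ is a non-degenerate Gaussian vector for every $t>0$.

Otherwise there are a unit vector $n$ and an open ball $O$ on which $\partial_nw>0$. Condition on $\mathcal E=T$. Let $\chi(u)=\chi_0(u/T)$, where $\chi_0\ge0$ is smooth, non-zero and supported in $[1/3,2/3]$. Projecting onto the Cameron–Martin direction $\chi'n$, write
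$$\sqrt2B=B^\perp+\xi\chi'n,$$
with $\xi$ a non-degenerate real Gaussian variable independent of $B^\perp$.

The contribution of $\xi$ to the position is $\xi\chi n$. So $Y_T$ is determined by $B^\perp$, and
$$\partial_\xi A_T=\int_0^T\chi(u)\,\partial_nw(q_u)\,du.$$
This derivative is positive when $q_u\in O$ for all $u\in[T/3,2T/3]$. That event has positive probability because Wiener measure has full support. On it, $A_T$ has a conditional density given $(T,B^\perp)$, and Lemma A.2 applies. ∎

## Appendix C. Proofs of Theorems 4.2 and 4.4

### C.1. Estimates for the Green kernel

Fix $B$ with $\mu(B)>0$ and write $\zeta=\zeta_B$. For $f\ge0$, the Markov property gives Kac's moment formula: $\mathbb E_x(\int_0^\zeta f(Y_t)\,dt)^n/n!$ is the $n$-th iterate of $g\mapsto G_B(fg)$ applied to $1$. Summing over $n$ yields
$$u_\kappa(x):=\mathbb E_xe^{\kappa A_\zeta}=\sum_{n\ge0}\kappa^nK_B^n1(x),\qquad u_\kappa=1+\kappa G_B(wu_\kappa).\tag{7}$$
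It also yields Khasminskii's bound:
$$G_Bf\le b\quad\Longrightarrow\quad\mathbb E_x\exp\Big(\frac1{2b}\int_0^\zeta f(Y_t)\,dt\Big)\le2.\tag{8}$$
Note that $A_\zeta$ is the lifetime of $X$ killed at rate $s1_B$.

**Lemma C.1.** *If $C$ is petite, then $G_B1_C$ is bounded.*

*Proof.* Take $\alpha,\nu,\eta$ from (3). Choose $T_0$ and $T_1$ with $\alpha(T_0,\infty)\le\eta/4$ and $\mathbb P_\nu(\zeta\le T_1)\ge1/2$. With $T=T_0+T_1$, we get $\mathbb P_y(\zeta\le T)\ge\eta/4$ for $y\in C$. Therefore
$$\frac\eta4G_B1_C(x)\le\mathbb E_x\int_0^\zeta\mathbb P_{Y_t}(\zeta\le T)\,dt=\int_0^\infty\mathbb P_x(t<\zeta\le t+T)\,dt\le T.\qquad∎$$

**Lemma C.2.** *For any drift triple, $G_B(W1_{L_k})(x)$ is bounded uniformly in $k$ and $x$. Consequently, $G_Bf$ is bounded for every bounded Borel $f\ge0$ with*
$$\sum_k\sup_{L_k\setminus C}\frac fW<\infty.$$

*Proof.* Put $Z_t=V(Y_t)$ and $\ell=2^{k+1}$. The Meyer–Tanaka formula (Protter, 2005, Chapter IV) gives
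$$0\le Z_t\wedge\ell\le Z_0\wedge\ell+\int_0^t1_{\{Z_{u-}\le\ell\}}\,dZ_u.$$
By the drift condition, there is then a local supermartingale $S$ with $S_0=0$ such that
$$2^k\int_0^t(W1_{L_k})(Y_u)\,du\le2^{k+1}+S_t+\gamma\int_0^t1_C(Y_u)\,du.$$
Localise, stop at $\zeta$, and use monotone convergence. This gives $G_B(W1_{L_k})\le2+\gamma G_B1_C$, which is bounded by Lemma C.1. The last assertion follows from
$$f\le(\sup f)\,1_C+\sum_k\Big(\sup_{L_k\setminus C}\frac fW\Big)W1_{L_k}.\qquad∎$$

**Lemma C.3.** *Let $X$ be ergodic and $B\in\mathcal C_+$. For every $b>0$ there are $t,\delta>0$ such that*
$$\|P_t(x,\cdot)-P_t(x',\cdot)\|\le1-\delta\qquad\text{for all }x,x'\in\{G_Bw\le b\}.$$

*Proof.* Take $\alpha,\nu,\eta$ from (3) for the set $B$, and $T_0$ with $\alpha(T_0,\infty)\le\eta/4$. By ergodicity, there is $t_1$ such that
$$H=\{y:\|P_t(y,\cdot)-\mu\|\le1/4\text{ for all }t\ge t_1\}$$
satisfies $\nu(H)\ge1/2$. Let $\sigma=\zeta+T$, where $T\sim\alpha$ is independent.

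If $G_Bw(x)\le b$, then $\mathbb P_x(A_\zeta\le2b)\ge1/2$. Since $Y_\zeta\in B$, the event
$$\{A_\zeta\le2b,\ T\le T_0,\ Y_\sigma\in H\}$$
has probability at least $\eta/8$. On it, $A_\sigma\le2b+T_0/\underline s$.

Set $t=2b+T_0/\underline s+t_1$. The strong Markov property gives $P_t(x,\cdot)\ge(\eta/8)\pi_x$ for a probability $\pi_x$ with $\|\pi_x-\mu\|\le1/4$. Hence $\delta=\eta/16$ works. ∎

### C.2. Proof of Theorem 4.2(I)

**(a)⇒(b).** We may take $M$ in (2) to be Borel, by replacing it with the supremum of $e^{\lambda t}\|P_t(x,\cdot)-\mu\|$ over rational $t\ge0$. Choose $B\in\mathcal C_+$ and $b>0$ with $M\le b$ on $B$. Choose $0<\epsilon<\min(\underline s,\lambda)$ with $\epsilon b/(\lambda-\epsilon)\le1/3$. Define
$$f_t(x)=\mathbb E_x\exp\Big(-\epsilon\int_0^t1_B(X_u)\,du\Big),\qquad m(t)=\mu(f_t).$$
Then $\mathbb P_x(A_\zeta>t)\le f_t(x)$, and
$$f_t=1-\epsilon\int_0^tP_u(1_Bf_{t-u})\,du.\tag{9}$$
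Integrating against $\mu$ gives $m'(t)=-\epsilon\mu(1_Bf_t)\ge-\epsilon m(t)$. Thus $m(t-u)\le e^{\epsilon u}m(t)$.

Let $\theta_T=\sup_{t\le T}\sup_Bf_t/m(t)$, which is finite. Subtract from (9) its $\mu$-integral and use (2). For $t\le T$ this yields
$$|f_t(x)-m(t)|\le\epsilon M(x)\,\theta_T\int_0^te^{-\lambda u}m(t-u)\,du\le\frac{\theta_TM(x)}{3b}\,m(t).$$
Taking $x\in B$ gives $\theta_T\le1+\theta_T/3$, so $\theta_T\le3/2$ for every $T$. The same inequality now gives $f_t\ge m(t)/2$ on $B$, and hence $m'\le-\epsilon\mu(B)m/2$. It follows that
$$\mathbb P_x(A_\zeta>t)\le\Big(1+\frac{M(x)}{2b}\Big)e^{-\epsilon\mu(B)t/2}.$$
By (7), condition (b) holds for every $\kappa\in(0,\epsilon\mu(B)/2)$.

**(b)⇒(c).** Let $\Lambda_t=\exp(-\int_0^t1_B(Y_a)\,da)$, and consider the optional process
$$\Lambda_t\,(u_\kappa-1)(Y_t)+\kappa\int_0^t\Lambda_a\,(wu_\kappa)(Y_a)\,da.$$
By (7) and the strong Markov property, its value at any finite stopping time is the conditional expectation of the integrable variable $\kappa\int_0^\infty\Lambda_a(wu_\kappa)(Y_a)\,da$. By the optional section theorem, it is indistinguishable from a càdlàg martingale. Integration by parts with $1/\Lambda$ gives
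$$\widetilde{\mathcal L}u_\kappa\le-\kappa wu_\kappa+(u_\kappa-1)1_B.$$
Thus $(u_\kappa,\kappa/s,B)$ is a drift triple with $a_k\le1/\kappa$.

**(c)⇒(a).** Let $sW\ge\kappa_0>0$ outside $C$. Choose $B\in\mathcal C_+$ on which $V$ is bounded and $s\le\bar s<\infty$. Put
$$J=\int_0^\zeta W(Y_t)\,dt,\qquad O=\int_0^\zeta1_C(Y_t)\,dt.$$
Since $V\ge1$, we have $\widetilde{\mathcal L}V\le(\gamma1_C-W)V$. So $V(Y_t)\exp\int_0^t(W-\gamma1_C)(Y_a)\,da$ is a non-negative supermartingale, and $\mathbb E_xe^{J-\gamma O}\le V(x)$.

With $\gamma'=\gamma+\kappa_0/\underline s$, we have $\kappa_0A_\zeta\le(J-\gamma O)+\gamma'O$. For small $\delta>0$ and $\kappa=\delta\kappa_0$, Hölder's inequality, Lemma C.1 and (8) give
$$u_\kappa(x)\le V(x)^\delta\Big(\mathbb E_xe^{\delta\gamma'O/(1-\delta)}\Big)^{1-\delta}\le2V(x).$$

Write $u=u_\kappa$. The killing rate of $X$ is at most $\bar s$, so the Markov property gives
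$$e^{-\bar st}P_tu(x)\le\mathbb E_x[u(X_t);A_\zeta>t]\le e^{-\kappa t}u(x).$$
In particular, $P_tu\le e^{\bar st}u$. At time $A_\zeta$ the process $X$ is in $B$. Splitting according to whether $A_\zeta>1$, we obtain
$$P_1u\le e^{-\kappa}u+e^{\bar s}\sup_Bu.$$
Iteration gives a constant $c$ such that $P_tu\le ce^{-\kappa t}u+c$ for all $t$.

We now use Harris' theorem in the form of Hairer, Mattingly and Scheutzow (2011, Theorem 1.5). Suppose this last inequality holds, and that on each sublevel set of $u$ one has $\|P_t(x,\cdot)-P_t(x',\cdot)\|\le1-\delta$ for some $t,\delta>0$. Then $\|P_t(x,\cdot)-\mu\|\le c'(1+u(x))e^{-\lambda t}$ for some $c',\lambda>0$.

The second hypothesis follows from Lemma C.3, because $\kappa G_Bw\le u$. Since $u\le2V$, this proves (2) with $M$ proportional to $V$. ∎

### C.3. Proof of Theorem 4.2(II)

**(a)⇒(b).** Let $\mu(B)>0$ and $O_t=\int_0^t1_B(X_u)\,du$. By uniform ergodicity, there is $t$ with $\mathbb E_xO_t\ge1$ for every $x$. Since $0\le O_t\le t$, concavity gives
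$$\mathbb P_x(A_\zeta\le t)\ge\mathbb E_x\big[1-e^{-\underline sO_t}\big]\ge\frac{1-e^{-\underline st}}t.$$
By the Markov property, $G_Bw(x)=\mathbb E_xA_\zeta$ is bounded.

**(b)⇒(a).** Lemma C.3 applies on all of $E$. Some $P_t$ is therefore a strict contraction in total variation.

**(b)⇒(c).** By (8), $u_\kappa\le2$ for small $\kappa$. The drift triple $(u_\kappa,\kappa/s,B)$ constructed in C.2 has $a_0,a_1\le1/\kappa$ and $a_k=0$ for $k\ge2$.

**(c)⇒(b).** Apply Lemma C.2 with $f=w$. ∎

### C.4. Proof of Theorem 4.4

In part 1, $a_k\le1/\varphi(2^k)$, which is summable when $I(\varphi)<\infty$. Theorem 4.2(II) applies.

For part 2, choose $B\in\mathcal C_+$ and $\ell_0\ge1$ with $V\le\ell_0$ on $B\cup C$. Put $\ell_k=(16c)^k\ell_0$ and $Z_t=V(Y_t)$. The intervals $I_k=(\ell_k/(4c),4\ell_k)$, $k\ge1$, are disjoint and lie above $\ell_0$.

First start from $y$ with $\ell:=V(y)\in[\ell_k/c,\ell_k]$. Let $\tau$ be the exit time of $Z$ from $(\ell/4,4\ell)\subset I_k$. It is finite because $Y$ visits $B$. Write $J_t=\int_0^tW(Y_u)\,du$. Stopped at $\tau$, both $Z_t$ and $e^{-cJ_t}/Z_t$ are non-negative supermartingales. Hence
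$$\mathbb P_y(Z_\tau\ge4\ell)\le\tfrac14,\qquad\mathbb P_y(Z_\tau\le\ell/4,\ cJ_\tau\le\log2)\le\tfrac12.$$
So $cJ_\tau>\log2$ with probability at least $1/4$. Before $\tau$ we have $w\ge W/\varphi(4\ell_k)$, which gives
$$\mathbb E_yA_\tau\ge\frac{\log2}{4c\,\varphi(4\ell_k)}.$$

Now start from $x$ with $V(x)>\ell_n$. For $1\le k\le n$, consider the first time at which $Z\le\ell_k$. By the condition on jumps, $Z$ then lies in $[\ell_k/c,\ell_k]$. The time intervals from these entrances to the corresponding exits are disjoint, because $Z\in I_k$ during the $k$-th one. They all precede $\zeta_B$. The strong Markov property gives
$$G_Bw(x)\ge\frac{\log2}{4c}\sum_{k=1}^n\frac1{\varphi(4\ell_k)}.$$
The series diverges when $I(\varphi)=\infty$. As $V$ is unbounded, so is $G_Bw$. By Theorem 4.2(II), $X$ is not uniformly ergodic. ∎

## Appendix D. Proof of Proposition 4.6

Under these hypotheses, $Y$ converges in total variation from every state and compact sets are petite (Mattingly, Stuart and Higham, 2002, Section 3). In particular, Assumption 2.2 holds. By Theorem 3.2, $X$ is ergodic. Write $z=(q,v)$, and let $c$ denote constants that may change from line to line.

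**Drift.** The function
$$V=1+\tilde U-\min\tilde U+\tfrac14|v|^2+\tfrac14|q+v|^2$$
satisfies $V\asymp1+|z|^2$ and
$$\widetilde{\mathcal L}V=d-\tfrac12|v|^2-\tfrac12\langle q,\nabla\tilde U\rangle.$$
We obtain a drift triple with $W$ a positive constant and $C$ compact. Theorem 4.2(I) gives geometric ergodicity. Moreover, $|\widetilde{\mathcal L}V|+|\nabla_vV|^2\le cV$, so
$$\widetilde{\mathcal L}V^{-\beta}\le c\beta V^{-\beta}\qquad(0<\beta\le1),\tag{10}$$
with $c$ independent of $\beta$.

**Necessity of (5).** The paths are continuous, (10) gives (4), and $sW\le c\,\psi(c\sqrt V)$. If (5) fails, part 2 of Theorem 4.4 rules out uniform ergodicity.

**Sufficiency of (5).** We first show that a particle of high energy spends little time near the origin. Fix $\beta\in(0,1]$ with $c\beta\le1/2$ in (10). We claim that
$$\mathbb P_z(|q_{\mathcal E}|\le\rho)\le c\,(\rho/|z|)^{\beta/2}\qquad(1\le\rho\le|z|).\tag{11}$$

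By (10), $\mathbb E_zV^{-\beta}(Y_{\mathcal E})\le2V^{-\beta}(z)$. Hence, for $\ell\ge1$,
$$\mathbb P_z(|Y_{\mathcal E}|\le2\ell)\le c\,(\ell/|z|)^{2\beta}.\tag{12}$$

Next let $\vartheta(q)=q/\sqrt{\rho^2+|q|^2}$ and $g=\langle v,\vartheta(q)\rangle$. We have $|\vartheta|\le1$. The Jacobian of $\vartheta$ is positive semidefinite, and its eigenvalues are at least $1/(3\rho)$ when $|q|\le\rho$. Therefore
$$\widetilde{\mathcal L}g\ge\frac{|v|^2}{3\rho}1_{\{|q|\le\rho\}}-c(1+|q|+|v|).$$
Dynkin's formula gives $\mathbb E_z\widetilde{\mathcal L}g(Y_{\mathcal E})=\mathbb E_zg(Y_{\mathcal E})-g(z)$. The drift condition gives $\mathbb E_z|Y_{\mathcal E}|\le c(1+|z|)$. Together with $|g|\le|v|$, these imply
$$\mathbb P_z(|q_{\mathcal E}|\le\rho,\ |v_{\mathcal E}|\ge\ell)\le c\rho|z|/\ell^2.\tag{13}$$
Adding (12) and (13) with $\ell=\rho^{1/4}|z|^{3/4}\ge\rho$ proves (11).

Let $Rw(z)=\mathbb E_zw(q_{\mathcal E})$. Split the range of $|q_{\mathcal E}|$ dyadically, and use (11) and the monotonicity of $\psi$. For $k\ge0$ this gives
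$$\sup_{|z|\ge2^k}Rw(z)\le c\sum_{j=0}^k\frac{2^{-\beta(k-j)/2}}{\psi(2^j)}.$$
Under (5), the right side is summable in $k$. Since $V\asymp1+|z|^2$ and $W$ is constant, Lemma C.2 shows that $G_B(Rw)$ is bounded for $B\in\mathcal C_+$.

Finally, $R$ is the Green kernel for killing at rate one everywhere. The resolvent identity for the killing rates $1_B\le1$ gives
$$G_Bw=Rw+G_B(1_{B^c}Rw)\le1/\underline s+G_B(Rw).$$
Thus $G_Bw$ is bounded, and Theorem 4.2(II) gives uniform ergodicity. ∎
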